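# NEAR-OPTIMAL INTEGRATION OF SELECTIVE LINEAR CDES USING THE TENSOR TRAIN RANKS OF THE PATH SIGNATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

High-order discretization makes selective controlled differential equations (CDEs) robust to changes of resolution, but it increases the number of matrix–vector products, or contractions. We determine how many contractions accuracy $\varepsilon$ requires, up to polylogarithmic factors. The setting is one linear CDE layer of arbitrary width with bounded analytic coefficients, in exact arithmetic. It is driven on $[0,1]$ by time and a known $\alpha$-Hölder rough path with a fixed number $d$ of channels. Let $\beta$ solve $e^{-\beta}+de^{-\alpha\beta}=1$. We give a deterministic scheme that uses $\exp(\sqrt{\beta\log(1/\varepsilon)})\,\mathrm{polylog}(1/\varepsilon)$ contractions. To leading order in the exponent, this is the square root of the standard bound for Taylor schemes with optimally tuned order and step size. We prove a matching lower bound for all adaptive randomized algorithms. It holds for a worst-case path at every $\alpha\in(0,1]$ and, with $\alpha=1/2$, for almost every Brownian path. Both bounds come from a sharp law for the signature: its best approximation of Tensor Train rank $R$ has error at most $\exp(-(1+o(1))(\log R)^2/\beta)$, and the same paths attain this rate.

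## 1 INTRODUCTION

Selective state-space models can be viewed as discretized linear CDEs (Muca Cirone et al., 2024). Their predictions transfer between sampling grids to the extent that the discretization follows the continuous flow. The Tensor-Decoupled CDE (TD-CDE; Anonymous, 2026) shows this effect clearly. With $M$ graded levels, its first-order scheme uses $M$ core contractions per step and is sensitive to subsampling. Its corrected scheme is robust, but uses at least $M(M+1)(M+2)/6$ contractions and is limited to order three.

This raises the question of the best possible exchange between contractions and accuracy. Error analysis of particular schemes does not answer it, because an algorithm may mix orders and resolutions, share contractions between distant times, or randomize.

We answer the question by moving the Tensor Train (TT) decomposition from the model to the input. A linear CDE pairs a coefficient tensor with the signature of the path. TD-CDE compresses the coefficient tensor, and its approximation theorem has to assume that the singular values of that tensor decay. We prove that the signature is compressible without such an assumption. A TT decomposition of the signature is then an integration scheme for every model, dense or graded, with a contraction count proportional to the rank.

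Our contributions are threefold. Throughout, $d$ and $\alpha$ are fixed, $\Lambda=\log(1/\varepsilon)$, and $\beta$ solves $e^{-\beta}+de^{-\alpha\beta}=1$.

1. **TT ranks of the signature:** For every time-augmented $\alpha$-Hölder rough path, rank $e^{\sqrt{\beta\Lambda}}\Lambda^{O(1)}$ approximates all signature levels together to error $\varepsilon$. Up to powers of $\Lambda$, this is sharp in the worst case and almost surely for Brownian motion.
2. **A cheaper scheme:** Given the path, a linear CDE with bounded analytic coefficients can be solved with $e^{\sqrt{\beta\Lambda}}\Lambda^{O(1)}$ contractions, whatever its width. The standard bound for tuned Taylor schemes is $e^{(2+o(1))\sqrt{\beta\Lambda}}$.
3. **A matching barrier:** On the worst-case and Brownian paths, every algorithm that works at all widths needs $e^{\sqrt{\beta\Lambda}}\Lambda^{-O(1)}$ contractions. This holds already for TD-CDEs without gates or decay, so no such solver converges exponentially in its contraction count.

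## 2 RELATED WORK

**Discretization of Controlled Equations.** Taylor and log-ODE schemes of arbitrary order are classical (Kloeden & Platen, 1992; Friz & Victoir, 2010), and their error bounds can be made dimension-free (Boutaib et al., 2014). Optimizing over the order gives costs of the form $e^{O(\sqrt\Lambda)}$, as is familiar from product formulas (Berry et al., 2007). The closest recent study is Ferrucci et al. (2026), who ask how concisely truncated signatures on a partition can represent a path for solving linear CDEs. At strong order one, Rößler (2010) reduced the number of vector-field evaluations by sharing stages. We optimize over all algorithms and identify the constant in the exponent.

**Lower Bounds.** The barrier of Clark & Cameron (1980) concerns a solver that sees only samples of the Brownian path. Our solver knows the whole path. Matrix–vector lower bounds are known for regression and linear systems (Braverman et al., 2020; Dereziński et al., 2026). The Gaussian conditioning in our last step is standard in that literature. The new ingredient is the singular-value bound to which we apply it.

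**Tensor Decompositions and Path Signatures.** We use the TT-SVD theorem of Oseledets (2011). That unfolding ranks govern the exact evaluation of noncommutative polynomials goes back to Nisan (1991). Galuppi & Santarsiero (2024) bound the exact tensor rank of piecewise-linear signatures and suggest studying other ranks, including TT rank. Bayer & Redmann (2024) reduce the dimension of signature models, whereas we compress the signature of one given path. Lowering the expansion order on finer cells, as our upper bound does, is an idea from variable-order panel clustering (Sauter, 2000).

## 3 METHOD

**Scope.** All results concern one layer on $[0,1]$ in exact real arithmetic. The driving path is given, so the error of reconstructing it from samples is a separate matter. Constants $C$ may depend on $d$, $\alpha$, the bound $\kappa$ below, and the path. They never depend on the width.

### 3.1 DRIVING PATH

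Fix $d\ge1$ and $\alpha\in(0,1]$. An *$\alpha$-input* is a path $X_t=(t,x_t)$, where $x$ is a weakly geometric $\alpha$-Hölder rough path in $\mathbb R^d$. For $\alpha>1/2$ this just means that $x$ is $\alpha$-Hölder. For $\alpha=1/2$ we also admit Stratonovich Brownian paths outside a null set.

Words are formed from the time letter $0$ and the spatial letters $1,\dots,d$, which have weights $\alpha_0=1$ and $\alpha_1=\dots=\alpha_d=\alpha$. A word $w$ has length $|w|$ and total weight $\|w\|$. The signature $S_{s,t}=\sum_wS^w_{s,t}e_w$ collects the iterated integrals of $X$ over $[s,t]$.

Let $\mathcal W_W$ be the set of words of weight at most $W$, and let $D_W=|\mathcal W_W|$. Then $D_W\asymp e^{\beta W}$ (Lemma A.1), where

$$e^{-\beta}+d\,e^{-\alpha\beta}=1. \tag{1}$$

For Lipschitz paths, $\beta=\log(d+1)$. For Brownian motion, $\beta=2\log\frac{d+\sqrt{d^2+4}}2$.

### 3.2 CONTINUOUS-TIME FORMULATION AND COST

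A *model* of width $n$ has a row-vector state $h_t\in\mathbb R^n$ and a prediction $y$, given by

$$dh_t=\sum_{i=0}^d h_tA_i(X_t)\,dX^i_t,\qquad y=\langle h_1,\phi\rangle,\qquad \|h_0\|_2,\|\phi\|_2\le1. \tag{2}$$

Fix $\kappa\ge1$. We assume that each $A_i$ is holomorphic, with operator norm at most $\kappa$, within $\ell_\infty$-distance $1/\kappa$ of the trace of $X$ in $\mathbb C^{d+1}$. For suitable $\kappa$, this includes every dense linear CDE. After adding a constant coordinate, it also includes a TD-CDE layer with sigmoid and softplus gates on raw inputs.

A *contraction* returns $vA_i(z)$ or $A_i(z)v^\top$ for a chosen vector $v$, letter $i$ and real point $z$ of that neighborhood. An algorithm knows $X$, $n$, $h_0$ and $\phi$, and accesses the $A_i$ only through contractions.

Let $Q_X(\varepsilon)$ be the least $q$ with the following property. Some adaptive randomized algorithm makes at most $q$ contractions and, for every model of every width, returns $y$ within $\varepsilon$ with probability at least $2/3$.

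**Uniform schemes.** A Taylor scheme with $N$ steps that keeps all words of weight at most $W$ makes about $Ne^{\beta W}$ contractions. Its standard error bound is $N^{-W+O(1)}$, up to factors $e^{O(W\log W)}$. Minimizing $\log N+\beta W$ subject to $W\log N\approx\Lambda$ gives the exponent $2\sqrt{\beta\Lambda}$. Factoring each step exactly, as in Nisan (1991), would replace $e^{\beta W}$ by $e^{\beta W/2}$ and give $\sqrt{2\beta\Lambda}$. We reach $\sqrt{\beta\Lambda}$ by using approximate factorizations over long steps.

### 3.3 SIGNATURE-TRAIN DISCRETIZATION

For a matrix-valued function $F$, put $V_iF=A_iF+\partial_iF$ and $V_w=V_{w_1}\cdots V_{w_m}$. The Chen–Fliess expansion of (2) on a short step $[s,t]$ is

$$h_t=\sum_wS^w_{s,t}\,h_s(V_wI)(X_s). \tag{3}$$

The scheme takes $\Lambda^{O(1)}$ equal steps and truncates (3) at length $K=O(\Lambda)$. It replaces each level $m\le K$ of the signature by a train

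$$\widehat S^{\,w}=\Gamma^{(1)}_{w_1}\cdots\Gamma^{(m)}_{w_m}$$

of rank at most $R$. Starting from the functional $\mu^{(0)}(F)=h_sF(X_s)$, it computes

$$\mu^{(l)}_b=\sum_{a,i}\big(\Gamma^{(l)}_i\big)_{ab}\;\mu^{(l-1)}_a\circ V_i,\qquad l=1,\dots,m. \tag{4}$$

Level $m$ contributes $\mu^{(m)}(I)$ to the new state. For constant coefficients, each $\mu$ can be stored as one vector, and composing with $V_i$ is one contraction. Gates add a factor $K^{O(1)}$. The cores $\Gamma$ do not depend on the model's weights.

## 4 THEORETICAL ANALYSIS

### 4.1 TT RANKS OF THE SIGNATURE

Define

$$E_X(R)=\inf_{\widehat S}\sum_w\big|S^w_{0,1}-\widehat S^{\,w}\big|,$$

where $\widehat S$ ranges over the series whose levels all have TT rank at most $R$.

**Theorem 4.1 (Rank law).**

*(a) For every $\alpha$-input and all large $R$,*

$$E_X(R)\le\exp\Big(-\frac{(\log R)^2}{\beta}+C\log R\,\log\log R\Big).$$

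*(b) For every $\alpha\in(0,1]$ there is an $\alpha$-Hölder input such that, for all large $R$,*

$$E_X(R)\ge\exp\Big(-\frac{(\log R)^2}{\beta}-C\log R\,\log\log R\Big).$$

*With $\alpha=1/2$, this lower bound also holds for almost every Brownian path.*

The error is summed over words, so it also controls explanations. For constant $A_i$ of norm at most one, the word contributions $S^w_{0,1}\langle h_0A_{w_1}\cdots A_{w_m},\phi\rangle$ are all preserved, with total absolute error at most $\sum_w|S^w_{0,1}-\widehat S^{\,w}|$. Proofs are in Appendices B.1 and C.2.

### 4.2 THE OPTIMAL NUMBER OF CONTRACTIONS

**Theorem 4.2 (Cost law).** *Let $\varepsilon$ be small and $\Lambda=\log(1/\varepsilon)$.*

*(a) For every $\alpha$-input, $Q_X(\varepsilon)\le e^{\sqrt{\beta\Lambda}}\Lambda^{C}$. The scheme of Section 3.3 attains this bound. It is deterministic, uses only products $vA_i(z)$, and returns the whole state $h_1$ within $\varepsilon$.*

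*(b) For the inputs of Theorem 4.1(b), including almost every Brownian path, $Q_X(\varepsilon)\ge e^{\sqrt{\beta\Lambda}}\Lambda^{-C}$. This remains true when the model is promised to be a pure-integration TD-CDE with $O(\sqrt\Lambda)$ levels, bond dimension at most $e^{\sqrt{\beta\Lambda}}$, and only one unknown core.*

For Hölder inputs, the constants in (a) depend on the path only through its Hölder norm. Hence the same bound holds for the piecewise-linear interpolants of a Lipschitz signal on all grids, however fine or irregular. Proofs are in Appendices B.2 and C.3.

### 4.3 QUANTITATIVE INDEPENDENCE OF ITERATED INTEGRALS

The lower bounds rest on an estimate of how far the functions $t\mapsto S^w_{0,t}$ are from being linearly dependent along a single path. Put

$$G_W=\det\Big(\int_0^1S^u_{0,t}S^v_{0,t}\,dt\Big)_{u,v\in\mathcal W_W}.$$

**Proposition 4.3 (Gram determinant).** *For every $\alpha\in(0,1]$ there is an $\alpha$-Hölder input such that, for all large integers $W$,*

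$$G_W^{1/D_W}\ge\exp(-\beta W^2-CW\log W).$$

*With $\alpha=1/2$, the same holds for almost every Brownian path.*

The proof, in Appendix C.1, assigns the words that begin with letter $i$ to a time block of length about $e^{-\beta\alpha_i}$. By (1), these blocks just fill the interval. Short connectors between the blocks supply the first letters, and an exactly computable determinant rules out substantial cancellation.

## 5 CONCLUSION

For a known worst-case Hölder path or a typical Brownian path, solving analytic linear CDEs of unrestricted width takes $\exp(\sqrt{\beta\log(1/\varepsilon)})$ contractions, up to polylogarithmic factors. This number is the approximate TT rank of the signature.

The result is asymptotic and counts contractions only. It excludes the preparation of the cores $\Gamma$, which is done once per path and accuracy, and the $R^2n\Lambda^{O(1)}$ scalar operations for the linear combinations in (4). We have not tested the scheme in floating point. Smoother inputs, stacked layers and nonlinear vector fields may have different optimal exponents.

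## A PRELIMINARIES

Take $p=1/\alpha$ for Hölder inputs and $p=5/2$ for Brownian motion. We use four published facts.

**(F1) Signatures** (Friz & Victoir, 2010, Chapters 7–9). The path $X$ is canonically a weakly geometric $p$-rough path, with norm controlled by those of its time and space components. It is a limit, in $p'$-variation for every $p'>p$, of time-augmented Lipschitz paths of uniformly bounded $p$-variation. Chen's identity $S_{s,r}S_{r,t}=S_{s,t}$ holds. The inverse is $S_{s,t}^{-1}=\iota(S_{s,t})$, where the linear map $\iota$ reverses each word $w$ and multiplies it by $(-1)^{|w|}$. Factorial decay gives

$$\sum_w|S^w_{s,t}|\le C\exp\big(C\|X\|^p_{p\text{-var};[s,t]}\big),$$

where $C$ depends only on $d$ and $p$.

**(F2) Brownian modulus** (Friz & Victoir, 2010, Chapter 13). Almost surely, the homogeneous norm of every Brownian rough-path increment of duration $\ell$ is at most $C\sqrt{\ell\log(e/\ell)}$, with $C$ random. The $p$-variation norm has all moments.

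**(F3) Linear equations** (Lyons & Qian, 2002; Coutin & Lejay, 2014). Suppose the coefficients of $dU=\sum_iUF_i(X)\,dX^i$ and their first $\lfloor p\rfloor+1$ derivatives are bounded in operator norm on a fixed neighborhood of the trace. Then the propagators over all subintervals are bounded in terms of these data and the $p$-variation of $X$. They are uniform limits of products of Euler steps, and they are continuous in the driver. These results hold in Banach algebras, so the constants are independent of $n$.

**(F4) TT-SVD** (Oseledets, 2011, Theorem 2.2). If each of the $m-1$ sequential unfoldings of an order-$m$ tensor is within Frobenius distance $\delta$ of rank $R$, then the tensor is within $\sqrt{m-1}\,\delta$ of TT rank $R$.

**Lemma A.1 (Counting words).** *For $W\ge0$, we have $D_W=1+\sum_iD_{W-\alpha_i}$ and $e^{\beta W}\le dD_W+1\le e^{\beta(W+1)}$. Here $D_W=0$ for $W<0$.*

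*Proof.* For the identity, sort the words by first letter. For the bounds, note that the words of $\mathcal W_W$ are the internal nodes of a full $(d+1)$-ary tree. This tree has $dD_W+1$ leaves, with weights in $(W,W+1]$. By (1), the numbers $e^{-\beta\|w\|}$ sum to one over the leaves. □

Put $\rho(\ell)=1/(\ell\log(e/\ell))$. On $(0,1]$ this function is decreasing, and it satisfies $\rho(1)=1$ and $\rho(\ell)\rho(\ell')\le\rho(\ell\ell')$.

**Lemma A.2 (Local bound).** *For every $\alpha$-input and every $c\ge1$,*

$$B_c:=\sup_{s<t}\sum_w\big(c\,\rho(t-s)\big)^{\|w\|}\,|S^w_{s,t}|<\infty.$$

*Proof.* Restrict $X$ to $[s,t]$ and multiply coordinate $i$ by $(c\rho(t-s))^{\alpha_i}$. The sum is the $\ell_1$ norm of the signature of this path, so by (F1) it suffices to bound its $p$-variation uniformly.

The time coordinate has variation at most $c$. For a Hölder input, the spatial increment over a fraction $\sigma$ of $[s,t]$ has homogeneous norm at most $C\sigma^\alpha$. For a Brownian input, (F2) and the product inequality for $\rho$ bound it by $C\rho(\sigma)^{-1/2}\le C'\sigma^{2/5}$. □

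## B PROOFS OF THE UPPER BOUNDS

### B.1 PROOF OF THEOREM 4.1(a)

The proof uses only Chen's identity and the constants $B_c$. Fix $k\ge2$, and for $0\le j\le k$ put

$$\rho_j=\rho(2^{-j}),\qquad W_j=\frac{(k-j)\log2}{\beta}.$$

Fix a level $m$ and a cut $1\le a<m$. We approximate the unfolding $(S^{uv}_{0,1})_{|u|=a,\,|v|=m-a}$.

**Step (i): expansion around the cut.** Apply Chen's identity to the $2^k$ dyadic cells, and group the terms by the cell that receives the first letter of $v$. Write this cell as $[s_k,t_k]$ and its ancestor of length $2^{-j}$ as $[s_j,t_j]$. Regrouping the other cells gives

$$S^{uv}_{0,1}=\sum_{[s_k,t_k]}\ \sum\ \Big(\prod_{j<k}S^{u_j}_{s_j,s_{j+1}}\Big)\,S^{u_kv_k}_{s_k,t_k}\,\Big(\prod_{j<k}S^{v_j}_{t_{j+1},t_j}\Big). \tag{5}$$

The inner sum runs over the factorizations $u=u_0\cdots u_k$ and $v=v_k\cdots v_0$ with $v_k$ nonempty.

Call a term *left-light* if $\|u_j\cdots u_k\|\le W_j$ for some $j\in\{1,\dots,k\}$. Call it *right-light* if $\|v_k\cdots v_j\|\le W_j$ for some such $j$.

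**Step (ii): the light terms have low rank.** Classify the left-light terms by the largest such $j$. Membership of class $j$ depends only on $u_j,\dots,u_k$. The sum over the factorizations of $u'=u_0\cdots u_{j-1}$ is therefore unrestricted, and it equals $S^{u'}_{0,s_j}$.

Write $S^{(l)}$ for level $l$. Every column of the left-light part lies in the span of the vectors

$$S^{(a-|w|)}_{0,s}\otimes e_w,\qquad s\in2^{-j}\mathbb Z\cap[0,1),\quad w\in\mathcal W_{W_j},\quad |w|\le a,\quad 1\le j\le k.$$

By Lemma A.1 there are at most $\sum_j2^jD_{W_j}\le e^\beta k2^k$ such vectors.

Left-lightness does not depend on the factorization of $v$. So the same argument applies to the rows of the part that is right-light but not left-light. Together, the two parts have rank at most $R_k=2e^\beta k2^k$.

**Step (iii): the other terms are small.** In a term that is not left-light,

$$\prod_{j=0}^k\rho_j^{\|u_j\|}=\prod_{j=1}^k\Big(\frac{\rho_j}{\rho_{j-1}}\Big)^{\|u_j\cdots u_k\|}\ge\prod_{j=1}^k\Big(\frac{\rho_j}{\rho_{j-1}}\Big)^{W_j}=\prod_{j=1}^{k-1}\rho_j^{(\log2)/\beta}=:\Theta.$$

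Since $\rho_j=2^j/(1+j\log2)$, we have

$$\log\Theta=\frac{(k\log2)^2}{2\beta}-O(k\log k).$$

The same inequality holds for $v$ in a term that is not right-light. Moreover $\|uv\|\ge\alpha m$. Hence every remaining term satisfies

$$1\le c^{-\alpha m}\,\Theta^{-2}\prod_{j=0}^k(c\rho_j)^{\|u_j\|+\|v_j\|}.$$

Multiply the absolute value of each remaining term by the right-hand side, and sum over all the words $u_j,v_j$ and all cells. The intervals with index $j$ in (5) have length at most $2^{-j}$, so Lemma A.2 bounds each of the $2k+1$ factors by $B_c$. The remainder therefore has entrywise $\ell_1$ norm, and hence Frobenius norm, at most

$$c^{-\alpha m}\,2^kB_c^{2k+1}\,\Theta^{-2}.$$

**Step (iv): summing over levels.** Choose $c$ with $c^\alpha=2\sqrt{d+1}$. Apply (F4) at each level. Passing from the Frobenius norm to the $\ell_1$ norm costs a factor $(d+1)^{m/2}$, so

$$E_X(R_k)\le\sum_{m\ge2}\sqrt m\,2^{-m}\cdot2^kB_c^{2k+1}\Theta^{-2}\le\exp\Big(-\frac{(k\log2)^2}{\beta}+Ck\log k\Big).$$

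Given $R$, take the largest $k$ with $R_k\le R$. Then $k\log2=\log R-O(\log\log R)$, which proves the claim. □

### B.2 PROOF OF THEOREM 4.2(a)

Let $K=\lceil2\log_2(1/\varepsilon)\rceil$, and let $N$ be the least integer with $\rho(1/N)^\alpha\ge\kappa(K+1)$. Then $N\le K^C$. For small $\varepsilon$, the oscillation of $X$ on each step $[s,t]$ of length $1/N$ is at most $1/(6\kappa)$.

**Step (i): truncation.** For complex $|\zeta|\le3$, let $U(\zeta)$ be the propagator over $[s,t]$ with coefficients

$$z\mapsto\zeta A_i\big(X_s+\zeta(z-X_s)\big).$$

By Cauchy's estimates and (F3), $U$ is bounded by $C$. It is holomorphic, being a uniform limit of Euler products.

Its $m$-th Taylor coefficient is $\sum_{|w|=m}S^w_{s,t}(V_wI)(X_s)$. For Lipschitz $X$ this follows by iterating $d(hF)=\sum_ih(V_iF)\,dX^i$ along the dilated path. It extends to all inputs by (F1) and (F3). The true propagator is $U(1)$, so truncating (3) at length $K$ costs at most $C2^{-K}$.

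**Step (ii): compression.** Let $|w|=m$. Shrink the polydisc around $X_s$ by $1/(\kappa m)$ at each application of a $V_i$. Cauchy's estimates give

$$\|(V_wI)(X_s)\|\le(\kappa(m+1))^m\le\rho(1/N)^{\|w\|}\qquad(m\le K).$$

The family $\rho(1/N)^{\|w\|}S^w_{s+\sigma/N,\,s+\sigma'/N}$, for $0\le\sigma\le\sigma'\le1$, satisfies Chen's identity. By the product inequality for $\rho$, it satisfies Lemma A.2 with the same constants.

Apply Appendix B.1 to this family and undo the scaling of the letters, which preserves TT ranks. We obtain trains of rank at most $R$ that change the truncated propagator by at most $e(R)$, the bound in Theorem 4.1(a). We can arrange $e(R)\le\varepsilon/N^2$ with $\log R=\sqrt{\beta\Lambda}+O(\log\Lambda)$.

**Step (iii): counting.** Each functional in (4) has the form

$$F\mapsto\sum_{|\nu|\le K}v_\nu\,\partial^\nu F(X_s),$$

and is stored as at most $(K+1)^{d+1}$ vectors. By Leibniz's rule, composing it with $V_i$ needs only the products $v_\nu\,\partial^{\nu'}A_i(X_s)$ with $|\nu'|\le K$.

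Replace these derivatives by those of the polynomial that interpolates $A_i$ on a real grid of $(K+1)^{d+1}$ points around $X_s$. The resulting error tends to zero with the grid width, uniformly over models, by Cauchy's estimates. Choose the width so that the step propagator changes by at most $\varepsilon^2$. The total number of contractions is then at most

$$N\cdot K^2(d+1)R\cdot(K+1)^{2(d+1)}\le e^{\sqrt{\beta\Lambda}}\Lambda^C.$$

**Step (iv): accumulation.** Each step applies a linear map within $\delta=C2^{-K}+\varepsilon/N^2+\varepsilon^2$ of the true propagator. By (F3), every product of consecutive true propagators has norm at most $C$. Expanding the product of the perturbed steps bounds the total error by $C((1+C\delta)^N-1)$. This is below $\varepsilon$ for small $\varepsilon$, since $N\to\infty$ and $N\varepsilon\to0$. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 PROOF OF PROPOSITION 4.3

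We work modulo words of weight greater than $W$ and write $D=D_W$. For an interval $I$, define $G_W(I)$ in the same way as $G_W$, using the path restricted to $I$. The determinant has three elementary properties.

- **Restriction.** $G_W\ge G_W(I)$. Shrinking the domain of integration decreases the Gram matrix. Moving the base point multiplies the signature by a fixed series with constant term one, and this map has determinant one.
- **Scaling.** Scaling time by $\ell\le1$ and space by $\ell^\alpha$ multiplies $G_W$ by $\ell^{D+2\sum_w\|w\|}\ge\ell^{D(1+2W)}$.
- **Andréief's identity.** $G_W=\int_{t_1<\dots<t_D}\det(S^w_{0,t_a})_{a,w}^2\,dt$.

We also need a variant of the inequality of Mahler (1962).

**Lemma C.1 (Logarithmic anticoncentration).** *Let $\theta_1,\dots,\theta_m$ be real random variables. Suppose that, conditionally on its predecessors, each has density at most $L\ge1$ and mean absolute value at most one. Let $P$ be a polynomial of degree at most $k$ in each variable, with some coefficient of modulus $\gamma>0$. Then*

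$$\mathbb E\log|P(\theta)|\ge\log\gamma-mk\log(8eL).$$

*Proof.* First let $m=1$. For $z\in\mathbb C$,

$$\frac{|\theta-z|}{\max(1,|z|)}\ge\frac{\min(1,|\theta-z|)}{1+|\theta|}.$$

The density bound gives $\mathbb E\log\min(1,|\theta-z|)\ge-\log(2eL)$. Jensen's inequality gives $\mathbb E\log(1+|\theta|)\le\log2$. Every coefficient of $P=a\prod_r(\theta-z_r)$ has modulus at most $2^k|a|\prod_r\max(1,|z_r|)$. Summing over the roots proves the case $m=1$.

In general, apply this case conditionally to $\theta_m$, using the coefficient of the power of $\theta_m$ that occurs in the chosen monomial. Then induct on $m$. □

The main step is the following estimate. Its constant, and all constants in its proof, depend only on $d$ and $\alpha$.

**Lemma C.2 (Recursive bound).** *For every real $W\ge0$,*

$$\mathbb E\log G_W\ge-D_W\big(\beta W^2+C_1W\log(W+2)\big). \tag{6}$$

*This holds for Brownian motion, with $\alpha=1/2$. For each $\alpha\in(0,1]$ it also holds for the deterministic piecewise-linear path $X^W$ constructed below.*

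*Proof.* If $W<\alpha$, only the empty word occurs and $G_W=1$. For such $W$, including negative values, let $X^W$ be constant in space. Now let $W\ge\alpha$ and induct on $\lfloor W/\alpha\rfloor$.

**Step (i): blocks and connectors.** Put $\eta=1/(W+2)$. The path consists of $d+2$ *blocks*, labeled $0,\dots,d,*$, followed by a *tail*. Each block is preceded by a *connector* made of six pieces.

- Block $i\le d$ has duration $\ell_i=(1-\eta)e^{-\beta\alpha_i}$ and budget $W_i=W-\alpha_i$.
- Block $*$ has duration $\eta/3$ and budget $W_*=0$.
- Connector piece $a$ is the path
$$\sigma\mapsto\big(\lambda_a^2\sigma,\ \xi_a\sigma+\lambda_a\psi_a(\sigma)\big),\qquad\sigma\in[0,1].$$
The $\lambda_a$ are independent and uniform on $[\bar\lambda/2,\bar\lambda]$, where $6(d+2)\bar\lambda^2=\eta/3$.

By (1), the tail has duration at least $\eta/3$.

*Brownian case.* The blocks and the tail are independent Brownian motions, and the $\psi_a$ are independent standard Brownian bridges. Given $\lambda$, the $\xi_a$ are independent with law $\mathcal N(0,\lambda_a^2I)$. For each value of $\lambda$, the concatenation is a Brownian motion. It is therefore one unconditionally.

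*Hölder case.* Take $\psi_a=0$, and take the $\xi_a$ independent and uniform on $[-1,1]^d$. Block $i$ is $X^{W_i}$, scaled by $\ell_i$ in time and by $\ell_i^\alpha$ in space. Block $*$ is constant in space. The tail retraces the spatial connector segments in reverse, spending equal time on each. We prove (6) for this random path, and then let $X^W$ be a realization for which $\log G_W$ is at least its mean.

In both cases, condition on the blocks and the bridges. They are independent of $\theta=(\lambda,\xi)$, which satisfies the hypotheses of Lemma C.1 with $L=C(W+2)$.

**Step (ii): factoring the determinant.** Choose $D_{W_i}$ times in block $i$, measured from the start of the block. Blocks with negative budget receive none and are omitted from the sums and products below. By Lemma A.1, this gives exactly $D$ times.

Let $M_i$ be the square matrix of the signature of block $i$ at its times, restricted to the words in $\mathcal W_{W_i}$. Let $g_i$ be the signature of everything before block $i$. Suppose that all $M_i$ are invertible. Multiplying the rows of block $i$ in $(S^u_{0,t_a})_{a,u}$ by $M_i^{-1}$ turns them into

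$$g_i(e_w+r_{i,w}),\qquad w\in\mathcal W_{W_i}.$$

Here $r_{i,w}$ is independent of $\theta$ and is supported on words of weight greater than $W_i$. Let $P(\theta)$ be the determinant of these new rows. It is a polynomial, and

$$\big|\det(S^u_{0,t_a})\big|=|P(\theta)|\prod_i|\det M_i|. \tag{7}$$

**Step (iii): the leading part of $P$ is universal.** Give each $\lambda_a$ degree $1/2$ and each coordinate of $\xi_a$ degree $\alpha$. In the signature of a connector piece, the coefficient of a word $u$ is then homogeneous of degree $\|u\|$. The signatures of the blocks and the $r_{i,w}$ have degree zero.

It follows that entry $((i,w),u)$ has degree at most $\|u\|-\|w\|$. Its part of exactly that degree is $(\bar g_ie_w)^u$, where $\bar g_i$ is the product of the signatures of the connectors before block $i$, with the blocks left out. Therefore $P$ has degree at most

$$\sum_u\|u\|-\sum_{(i,w)}\|w\|=\sum_{i=0}^d\alpha_iD_{W_i}\le D,$$

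and its part of that degree is $\det((\bar g_ie_w)^u)$.

In this last determinant, the degree in $\xi$ of an entry is at most the number of spatial letters of $u$ minus the number in $w$. The part attaining this bound is obtained by setting $\psi=0$.

Let $\Delta(\tau,\xi)$ denote $\det((\bar g_ie_w)^u)$ for straight pieces with arbitrary increments $(\tau_a,\xi_a)\in\mathbb R^{d+1}$. We have shown that $\Delta(\lambda^2,\xi)$ is a bihomogeneous component of $P$. So every coefficient of $\Delta$ is a coefficient of $P$, whatever the blocks, bridges and times are.

**Step (iv): an explicit witness.** Since $\Delta$ is a polynomial, we may evaluate it at negative $\tau_a$. Use three pieces of each connector to undo the preceding $\bar g$, and three to create the next one. With increments in $\{0,\pm e_0,\dots,\pm e_d\}$ we can arrange

$$\bar g_1=1,\qquad \bar g_*=\exp(e_1),\qquad \bar g_i=\exp(e_1)\exp(e_i)\exp(-e_1)\quad(i\ne1,*).$$

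The rows $(1,w)$ are the unit vectors $e_w$ with $\|w\|\le W-\alpha$. Delete these rows and the corresponding columns. The remaining columns are the words with $W-\alpha<\|u\|\le W$.

Match row $(i,w)$ with the column $1^miw$, where $m=\lfloor(W-\|iw\|)/\alpha\rfloor$. Match row $*$ with the column $1^{\lfloor W/\alpha\rfloor}$. This is a bijection between the remaining rows and columns.

Row $*$ has only one nonzero entry left, in its matched column. Row $(i,w)$ equals

$$e_w+\sum_{b\ge1}\ \sum_{a,c\ge0}\frac{(-1)^c}{a!\,b!\,c!}\;e_{1^ai^b1^cw}.$$

The term $e_w$ lies in a deleted column. A surviving term with $b=1$ has $a+c=m$. It is either the matched word, with coefficient $1/m!$, or a word with a shorter initial run of $1$s. A term with $b\ge2$ has more letters different from $1$.

Order the columns first by the number of letters different from $1$, and then by decreasing initial run. The matrix is triangular in this order, so

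$$|\Delta|=\prod_{W-\alpha<\|u\|\le W}\frac1{m(u)!},$$

where $m(u)$ is the length of the initial run of $1$s in $u$.

We have $m(u)\le W/\alpha$ and $\sum_um(u)\le\sum_{r\ge1}D_{W-r\alpha}\le CD$. Hence $|\Delta|\ge(W+2)^{-CD}$ at this point of the unit cube.

The polynomial $\Delta$ has a bounded number of variables and degree $O(D)$, so it has at most $e^{CD}$ monomials. One of its coefficients therefore has modulus at least $(W+2)^{-CD}$. By Step (iii) and Lemma C.1,

$$\mathbb E_\theta\log|P(\theta)|\ge-CD\log(W+2). \tag{8}$$

**Step (v): closing the induction.** By the induction hypothesis and scaling, each $G_{W_i}(\text{block }i)$ is almost surely positive. For block $*$ it equals $\eta/3$. By Andréief's identity,

$$d\pi=\prod_i\frac{(\det M_i)^2}{G_{W_i}(\text{block }i)}\,dt$$

is a probability measure on the ordered choices of times, and it does not depend on $\theta$.

Restrict Andréief's integral for $G_W$ to these choices. Equation (7) and Jensen's inequality give

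$$\log G_W\ge\sum_i\log G_{W_i}(\text{block }i)+2\int\log|P|\,d\pi.$$

We now take expectations. Fubini's theorem applies because $\int P^2d\pi\le G_W/\prod_iG_{W_i}(\text{block }i)$, and $\log^+G_W$ is integrable by (F1) and (F2).

For $i\le d$ we have $-(1+2W_i)\log\ell_i\le2\beta\alpha_iW_i+C$. Scaling, the induction hypothesis and (8) therefore yield

$$\mathbb E\log G_W\ge-\sum_{i=0}^dD_{W_i}\big(\beta W_i^2+2\beta\alpha_iW_i+C_1W_i\log(W+2)\big)-C_2D\log(W+2),$$

where $C_2$ is independent of $C_1$. Finally,

$$W_i^2+2\alpha_iW_i\le W^2,\qquad W_i\le W-\alpha,\qquad\sum_{i=0}^dD_{W_i}\le D.$$

So (6) holds with $C_1=C_2/\alpha$. □

**Proof of Proposition 4.3 for Brownian motion.** Put $Y=-D^{-1}\log G_W$. The negative part of $Y$ is at most the logarithm of the trace of the Gram matrix. By (F1) and (F2), its mean is bounded uniformly in $W$.

For $W\ge2$, Lemma C.2 thus gives $\mathbb EY^+\le\mu:=\beta W^2+CW\log W$, with $C$ deterministic. By Markov's inequality,

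$$\mathbb P(Y\le\mu+1)\ge\frac1{\mu+1}\ge\frac1{CW^2}.$$

Split $[0,1]$ into $W^3$ equal intervals. After rescaling, they carry independent Brownian motions. With probability at least $1-e^{-W/C}$, one of them has $Y\le\mu+1$. Scaling and restriction then give

$$D^{-1}\log G_W\ge-\mu-1-3(1+2W)\log W.$$

The Borel–Cantelli lemma completes the proof. □

**Proof of Proposition 4.3 for Hölder inputs.** By induction, the spatial part of $X^W$ has trivial signature, because its blocks do and its tail undoes its connectors.

We first bound its Hölder norm. Consider a nested copy of duration $\ell$ in the recursive construction. Its own connector and tail segments have length at most $C\ell^\alpha$ and duration at least $\ell/(C(W+2))$. Any portion of such a segment with duration $\tau$ therefore has length at most $C(W+2)\tau^\alpha$.

Given $s<t$, delete all complete nested copies from the spatial path on $[s,t]$. This leaves its signature unchanged. The remaining segments belong to the $O(W+1)$ copies that contain $s$ or $t$, and each such copy contributes $O(1)$ segments. So the spatial signature over $[s,t]$ is that of a path of length at most $C(W+2)^2(t-s)^\alpha$.

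Now concatenate $X^1,X^2,\dots$, scaling $X^W$ by $\ell_W=1/(W(W+1))$ in time and by $\ell_W^\alpha(W+2)^{-2}$ in space. Any spatial increment involves at most two incomplete copies, so its homogeneous norm is at most $C(t-s)^\alpha$. The lift extends continuously to $t=1$ and is a weakly geometric $\alpha$-Hölder rough path.

Restrict this path to its $W$-th interval. The two scalings multiply $G_W$ by at least $\ell_W^{D(1+2W)}(W+2)^{-4DW/\alpha}$. Lemma C.2 now gives the claim. □

### C.2 PROOF OF THEOREM 4.1(b)

Fix an input that satisfies Proposition 4.3. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

**Lemma C.3 (A hard unfolding).** *For every large integer $W$ there are $a,b\le W/\alpha$ and $q\ge e^{\beta W}/(CW^4)$ such that the matrix*

$$H'=\big(S^{u0v}_{0,1}\big),\qquad u,v\in\mathcal W_W,\quad|u|=a,\quad|v|=b,$$

*satisfies $\sigma_{q+1}(H')\ge\exp(-\beta W^2-CW\log W)$.*

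*Proof.* Let $H=(S^{u0v}_{0,1})_{u,v\in\mathcal W_W}$. Since $0$ is the time letter,

$$H_{uv}=\int_0^1S^u_{0,t}\,S^v_{t,1}\,dt.$$

This is Fubini's theorem for Lipschitz paths, and it passes to the limit by (F1).

Next, $S_{t,1}=\iota(S_{0,t})S_{0,1}$. Modulo words of weight greater than $W$, the map $\iota$ is a signed permutation and right multiplication by $S_{0,1}$ is unipotent. Hence

$$|\det H|=G_W.$$

We also have $\sigma_1(H)\le\sum_w|w|\,|S^w_{0,1}|\le C$ by Lemma A.2. With $r=\lfloor D/W^2\rfloor$, this gives $G_W\le C^r\sigma_{r+1}(H)^{D-r}$. Proposition 4.3 then implies

$$\sigma_{r+1}(H)\ge\exp(-\beta W^2-CW\log W).$$

Split $H$ into $J\le(W/\alpha+1)^2$ blocks according to $(|u|,|v|)$, and put $q=\lfloor r/J\rfloor$. Truncating every block to rank $q$ produces a matrix of rank at most $r$. So some block $H'$ has $\sigma_{q+1}(H')\ge\sigma_{r+1}(H)/J$. □

The matrix $H'$ is a submatrix of a sequential unfolding of level $a+b+1$ of the signature. For a tensor of TT rank at most $q$, the corresponding submatrix has rank at most $q$. Thus $E_X(q)\ge\sigma_{q+1}(H')$.

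Given $R$, choose $W$ with $\beta W=\log R+O(\log\log R)$ and $q\ge R$. Since $E_X(R)\ge E_X(q)$, this proves Theorem 4.1(b). □

### C.3 PROOF OF THEOREM 4.2(b)

**Step (i): the model.** Take $a$, $b$, $q$ and $H'$ from Lemma C.3. The state space has an orthonormal basis consisting of vectors $e_u$ with $|u|\le a$ and $f_v$ with $|v|\le b$, where $u,v\in\mathcal W_W$. For a matrix $B$ of the same shape as $H'$, define constant coefficients by

$$e_uA_i=e_{ui}\quad(|u|<a),\qquad e_uA_0=\sum_{|v|=b}B_{uv}f_v\quad(|u|=a),\qquad f_{iv}A_i=f_v.$$

All other products are zero, and $e_{ui}=0$ if $ui\notin\mathcal W_W$. The three parts have orthogonal domains and orthogonal ranges, so $\|A_i\|\le\max(1,\|B\|)$.

This is a pure-integration TD-CDE with $a+b+1$ levels and bond dimension at most $D$. Only one core depends on $B$. With $h_0=e_\emptyset$ and $\phi=f_\emptyset$, its prediction is

$$y=\sum_{u,v}B_{uv}S^{u0v}_{0,1}=\langle B,H'\rangle.$$

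**Step (ii): what $q$ contractions leave unknown.** Let the entries of $B$ be independent with law $\mathcal N(0,(10D)^{-2})$. Then $\mathbb E\|B\|_F^2\le1/100$, so the model is admissible with probability at least $0.99$.

Fix the random seed of an algorithm and stop it after $q$ contractions. Each contraction reveals at most one product of $B$ with a vector, on the left or on the right. That vector is determined by the earlier answers.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the complements of the left and right query vectors. By successive Gaussian conditioning, the law of $B$ given the transcript is that of a known matrix plus $\Pi\widetilde B\Pi'$, where $\widetilde B$ is an independent copy of $B$.

The matrix $H'-\Pi H'\Pi'=(I-\Pi)H'+\Pi H'(I-\Pi')$ has rank at most $q$. Given the transcript, $y$ is therefore Gaussian with standard deviation

$$\frac{\|\Pi H'\Pi'\|_F}{10D}\ge\frac{\sigma_{q+1}(H')}{10D}.$$

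**Step (iii): conclusion.** If this standard deviation is at least $10\varepsilon$, any answer lies within $\varepsilon$ of $y$ with probability below $0.08$. A correct algorithm would succeed with probability at least $0.99\cdot2/3$, so none exists with $q$ contractions.

By Lemma C.3, the condition holds for $W=\lfloor\sqrt{\Lambda/\beta}-C'\log\Lambda\rfloor$ when $C'$ is large enough and $\varepsilon$ is small. For this $W$, the model has $O(\sqrt\Lambda)$ levels and bond dimension at most $D\le e^{\sqrt{\beta\Lambda}}$, and

$$Q_X(\varepsilon)>q\ge e^{\sqrt{\beta\Lambda}}\Lambda^{-C}.\qquad\square$$
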